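# Universal Approximation by RBF Neural Networks in Which Every Neuron Has Its Own Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study networks $\sum_{i=1}^N c_i g_i(\lambda_i\|x-b_i\|)$ whose activation functions $g_1,\dots,g_N$ are prescribed and are each used only once. Suppose that the $g_i$ are continuous, are not even polynomials, and are locally Hölder continuous with a common exponent $\alpha>0$. We prove that these networks approximate continuous functions, $L^p$ functions ($1\le p<\infty$) and continuous operators on compact subsets of $L^p(K)$, and that the number of neurons can be fixed before the activations are known. In $L^2$, one hidden layer attains the optimal rate $N^{-r/n}$ on all Sobolev classes $H^r$ with $0<r\le n/2$, with a constant depending only on $n$ and $\alpha$. The same holds for non-polynomial ridge neurons. Without a common exponent, density in $L^2$ can fail although every $g_i$ is locally Hölder continuous and universal by itself.

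**Keywords** RBF neural networks; heterogeneous activation functions; $L^p$-approximation; rate of approximation; system identification.

**MR(2020) Subject Classification** 41A30; 41A25; 41A46; 68T07

## 1. Introduction

Which activation functions make a neural network universal, and how many hidden neurons does a given accuracy require? The first question is well understood when all neurons are alike. A continuous activation of ridge neurons must not be a polynomial (Leshno, Lin, Pinkus and Schocken [1]). An activation of radial basis function (RBF) neurons must not be an even polynomial (Chen and Chen [2], Pinkus [3]). Nan and Long [4] gave an $L^p$ form of the radial theorem that needs no growth condition. They approximate a whole compact subset of $L^p(K)$ with one hidden layer and apply this to system identification, but give no bound on the number of neurons.

For the second question, optimal Sobolev rates are known for infinitely differentiable activations [5], powers of the ReLU and related functions [6, 7], and surface splines [8]. Recent work treats fixed hidden layers with analytic or sigmoidal activations [9, 10]. Siegel and Xu [11] obtain rates on Barron classes for activations that satisfy decay or boundedness conditions.

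All these results use many copies of one activation, which can be differenced or averaged. Here each neuron has its own prescribed activation, as in a physical network where no two units respond identically, and only the weights may be chosen. Even density is then unclear. It does not follow from the universality of the individual activations, as Theorem 3.4 shows.

Fix $0<\alpha\le1$. We call a continuous activation $g$ **$\alpha$-admissible** in either of the following cases.

* *Radial case.* $g$ is defined on $[0,\infty)$, is locally $\alpha$-Hölder on $J=(0,\infty)$, and is not an even polynomial. Its neurons are $g(\lambda\|x-b\|)$, with $\lambda>0$ and $b\in\mathbb R^n$.
* *Ridge case.* $g$ is locally $\alpha$-Hölder on $J=\mathbb R$ and is not a polynomial. Its neurons are $g(a\cdot x+\theta)$, with $a\in\mathbb R^n\setminus\{0\}$ and $\theta\in\mathbb R$.

Nothing is assumed about growth, the size of the Hölder constants, or the distance of $g$ from the polynomials.

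We prove that any $N$ such activations, with one neuron each, can be arranged to approximate $H^r$ in $L^2$ as well as the best $N$-dimensional space does, up to a factor independent of the activations. This holds for $0<r\le n/2$ (Theorem 3.1). In the uniform norm we obtain a polynomial rate, which we do not claim to be optimal (Theorem 3.2). Consequently the RBF theorems of [4] for functions and operators extend to networks with distinct $\alpha$-admissible activations, and the size of the network can be fixed in advance (Theorems 3.2 and 3.3). The weights do depend on the activations, and we do not bound them. We know of no earlier theorem for an arbitrary prescribed sequence of activations.

Several ideas in the proofs are borrowed. Polynomials are obtained as flat limits of neurons, as in [5]. The rescaling in Lemma 2.3 is modelled on Zalcman's lemma [12], and Lemma 2.4 uses ridgelet inversion [13, 14]. Lemma 2.5 combines volume maximization (compare [15]) with the barrier method of Batson, Spielman and Srivastava [16]. It resembles the sampling theorem of [17], except that each sample must come from a different measure, as in Bárány's colourful Carathéodory theorem [18]. Theorem 3.2 uses Maurey's sampling argument, as in [19].

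Section 2 contains the lemmas, and Section 3 the main results and their proofs.

## 2. Lemmas

We may assume $\alpha\le1/2$. Let $Q=[-1,1]^n$, and let $\Pi_k$ be the space of polynomials of degree at most $k$, with $\Pi_{-1}=\{0\}$. The letter $C$ denotes constants that depend only on $n$ and $\alpha$. Any other dependence is shown by a subscript. Hölder and Lipschitz norms include the supremum norm.

**Lemma 2.1**$^{[20,21]}$ *The following standard facts hold.*

1) (Jackson) *For $D\ge1$ and $0\le r\le n/2$,*
$$\operatorname{dist}_{L^2(Q)}(f,\Pi_D)\le CD^{-r}\|f\|_{H^r(\mathbb R^n)},\qquad \operatorname{dist}_{C(Q)}(f,\Pi_D)\le CD^{-1}\|f\|_{\mathrm{Lip}(\mathbb R^n)}.$$

2) (Marchaud) *A uniformly bounded family of continuous functions on a compact interval is equicontinuous if its differences of some fixed order with step $h$ are uniformly $O(h^\alpha)$.*

3) (Hoeffding's inequality and Dudley's entropy bound) *If $Y_1,\dots,Y_N$ are independent random functions with $\|Y_i\|_{C^\alpha(Q)}\le A$, then $\mathbb E\|\sum_i(Y_i-\mathbb EY_i)\|_{C(Q)}\le CA\sqrt N$.*

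For an admissible activation, let $\mathcal D\subset C(Q)$ be the set of real multiples of its **single** neurons. Let $\mathcal D_k$ be the closure of $\mathcal D+\Pi_k$ in $C(Q)$. The **order** of the activation is
$$\kappa=\sup\{k:\ \mathcal D_{j-1}\cap\Pi_j\text{ spans }\Pi_j\text{ for all }0\le j\le k\}.$$
A nonzero constant is a limit of neurons, so $0\le\kappa\le\infty$. The next lemma allows us to work with such limits.

**Lemma 2.2** *Let $\mathcal D^{(1)},\dots,\mathcal D^{(N)}$ belong to activations $g_1,\dots,g_N$. Suppose that each $z_i$ lies in the closure of $\mathcal D^{(i)}+\operatorname{span}\{z_1,\dots,z_{i-1}\}$. Then for every $\varepsilon>0$ there are neurons $\nu_i$ with activation $g_i$ such that every $z_i$ is within $\varepsilon$ of $\operatorname{span}\{\nu_1,\dots,\nu_N\}$ in $C(Q)$.*

**Proof** Choose $\nu_N$, $c$ and $a_j$ with $\|z_N-c\nu_N-\sum_{j<N}a_jz_j\|<\varepsilon/2$. Then apply induction to $z_1,\dots,z_{N-1}$, with accuracy $\varepsilon/(2+2\sum|a_j|)$. □

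Suppose now that $\kappa<\infty$, and put
$$w(h)=\max(h^\alpha,h^{\kappa+1}),\qquad E_g(\theta,h)=\min_{\deg p\le\kappa}\|g-p\|_{C[\theta-h,\theta+h]}.$$
Note that $w(hh')\le w(h)w(h')$. Let $p_{\theta,h}$ be the minimizing polynomial. Equivalence of norms on polynomials gives
$$|p^{(l)}_{\theta,2h}(\theta)-p^{(l)}_{\theta,h}(\theta)|\le C_\kappa h^{-l}E_g(\theta,2h),\qquad 0\le l\le\kappa. \tag{1}$$
For an integer $s>n/2$, let $\Gamma_s$ be the fundamental solution of $(-\Delta)^s$. It is a multiple of $\|x\|^{2s-n}$ for odd $n$, and of $\|x\|^{2s-n}\log\|x\|$ for even $n$.

**Lemma 2.3** *If an $\alpha$-admissible activation has order $\kappa<\infty$, then one of the following holds.*

(A) *There is a continuous non-polynomial function $\tau$ on $\mathbb R$, with $E_\tau(\theta,h)\le2w(h)$ for all $\theta$ and $h$, such that $\tau(\lambda\omega\cdot x+\theta)\in\mathcal D_\kappa$ for all $\lambda,\theta\in\mathbb R$ and $\omega\in S^{n-1}$.*

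(B) *There is an integer $s$ with $n<2s\le\kappa+1$ such that $\Gamma_s(x-b)\in\mathcal D_\kappa$ for all $b\in\mathbb R^n$.*

**Proof** In the radial case put $\varrho(y)=\|y\|$ and $\Omega=\mathbb R^n\setminus\{0\}$. In the ridge case put $\varrho(y)=y_1$ and $\Omega=\mathbb R^n$. With $\phi=g\circ\varrho$, the neurons are the functions $\phi(y+hRx)$, where $y\in\mathbb R^n$, $h>0$ and $R\in O(n)$.

*Case 1: $E_g(\theta,h)/h^{\kappa+1}$ is bounded on the subintervals of each compact interval in $J$.*

The difference quotients of $g$ of order $\kappa+1$ are then locally bounded, so $\phi\in W^{\kappa+1,\infty}_{\rm loc}(\Omega)$. By Rademacher's theorem, $\phi$ has a Taylor expansion of order $\kappa+1$ at almost every $y\in\Omega$. Letting $h\to0$ at such a point shows that the forms $x\mapsto(Rx\cdot\nabla)^{\kappa+1}\phi(y)$ lie in $\mathcal D_\kappa$.

By the definition of $\kappa$, these forms do not span the homogeneous polynomials of degree $\kappa+1$. Hence there is a real homogeneous $P\ne0$ of that degree with $P(R^{T}\nabla)\phi=0$ in $\Omega$ for all $R$. Applying $P(R^T\nabla)$ once more and averaging over $R$ gives $\Delta^{\kappa+1}\phi=0$ in $\Omega$.

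In the ridge case $g$ would be a polynomial, which is excluded. In the radial case we solve the radial differential equation and use continuity at the origin. This gives
$$\phi(y)=p(\|y\|^2)+\sum_{s>n/2}c_s\Gamma_s(y),$$
where $p$ is a polynomial and the sum is finite and nonzero.

The distribution $P(\nabla)\phi$ is supported at the origin. So $P(i\xi)\sum c_s\|\xi\|^{-2s}$ agrees with a polynomial for $\xi\neq0$. Its boundedness near $0$ forces $2s\le\kappa+1$ whenever $c_s\ne0$. Take the least such $s$. As $h\to0$, the functions $h^{n-2s}\phi(h(x-b))$ converge modulo $\Pi_{2s-n}$ to $c_s\Gamma_s(x-b)$. This proves (B).

*Case 2: the quotient is unbounded on the subintervals of a compact interval $I_0\subset J$.*

Choose a compact interval $I\subset J$ that contains $I_0$ in its interior. Fix $j\in\mathbb N$, and start from a subinterval of $I_0$ with $E_g(\theta,h)\ge A_jh^{\kappa+1}$, where $A_j\ge j$ will be large. Whenever possible, move from $(\theta,h)$ to a subinterval $(\theta',h')$ of $I$ such that
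$$|\theta'-\theta|\le jh,\qquad E_g(\theta',h')>2w(h'/h)E_g(\theta,h).$$

Each move at least doubles both $E_g/h^\alpha$ and $E_g/h^{\kappa+1}$. The first quotient is bounded by the Hölder condition, so the process stops. The second shows that $h^{\kappa+1}\le\|g\|_{C(I)}/(2^iA_j)$ after $i$ moves. For $A_j$ large enough, the centre therefore travels a total distance at most $1/j$.

Let $(\theta_j,h_j)$ be the final pair, and put $E_j=E_g(\theta_j,h_j)$ and $p_j=p_{\theta_j,h_j}$. Then $h_j\to0$ and $E_j/h_j^{\kappa+1}\to\infty$. Moreover,
$$E_g(\theta',h')\le2w(h'/h_j)E_j \tag{2}$$
for all subintervals of $I$ with $|\theta'-\theta_j|\le jh_j$.

The functions $(g-p_j)(\theta_j+h_jt)/E_j$ are bounded by $1$ on $[-1,1]$. By (2) and Lemma 2.1, they are uniformly bounded and equicontinuous on each compact interval for large $j$. A subsequence converges locally uniformly to a function $\tau$ with $E_\tau(\theta,h)\le2w(h)$ and $E_\tau(0,1)=1$.

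We next remove the polynomial part. Fix a small $\delta>0$. Summing (1) over dyadic scales from $h_j$ up to $\delta$, and using (2), we get for large $j$
$$|p_j^{(l)}(\theta_j)|\le C_{g,\delta}+C_\kappa\delta E_jh_j^{-\kappa-1},\qquad0\le l\le\kappa.$$
Since $\delta$ is arbitrary, these derivatives are $o(E_jh_j^{-\kappa-1})$. The derivatives of $p_j\circ\varrho$ of order $\kappa+1$ obey the same bound in a neighbourhood of $\theta_je_1$ of fixed radius.

Thus $p_j(\varrho(\theta_je_1+h_jy))$ differs from its Taylor polynomial $q_j(y)$ of degree $\kappa$ by $o(E_j)$, locally uniformly in $y$. Also $(\varrho(\theta_je_1+h_jy)-\theta_j)/h_j\to y_1$. Therefore
$$\frac{\phi(\theta_je_1+h_jy)-q_j(y)}{E_j}\longrightarrow\tau(y_1)$$
locally uniformly. Substituting $y=|\lambda|Rx+\theta e_1$ shows that $\tau(\lambda\omega\cdot x+\theta)\in\mathcal D_\kappa$.

If $\tau$ were a polynomial, its degree would exceed $\kappa$, because $E_\tau(0,1)=1$. Choosing $\theta$ with $\tau^{(\kappa+1)}(\theta)\ne0$ and letting $\lambda\to0$, we would get $(\omega\cdot x)^{\kappa+1}\in\mathcal D_\kappa$ for every $\omega$. These powers span the homogeneous polynomials of degree $\kappa+1$, contrary to the definition of $\kappa$. This proves (A). □

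We now fix a family of target functions that does not depend on the activation. Let $\Lambda=\frac\pi2(\mathbb Z^n+\frac12e_1)$. The functions $e^{i\xi\cdot x}$, $\xi\in\Lambda$, form an orthogonal basis of $L^2([-2,2]^n)$, and $\|\xi\|\ge\pi/4$ on $\Lambda$. Fix a real Schwartz function $\chi$ such that $\chi\ge1/2$ on $[-2,2]^n$ and $\hat\chi$ is supported in $\|\xi\|\le1/4$. For $M\in\{1,2,4,\dots\}$, let $\mathcal T_M$ be the space of real functions
$$F(x)=\chi(x)\sum_{\xi\in\Lambda,\ \|\xi\|\le M}a_\xi e^{i\xi\cdot x},\qquad\text{with the norm}\quad \|F\|_*^2=\sum\|\xi\|^n|a_\xi|^2 .$$

**Lemma 2.4** *There is an integer $C_0=C_0(n)$ with the following property. Let $D=C_0M$, and let an $\alpha$-admissible activation have order $\kappa<D$. Then there are a $\sigma$-finite measure space $(Z,\mu)$ and measurable maps $z:Z\to\mathcal D_\kappa$ and $u:Z\to\Pi_D$ such that $\int\|z\|_{C(Q)}^2\,d\mu<\infty$ and:*

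1) *every $F\in\mathcal T_M$ equals $\int cz\,d\mu$ on $Q$ modulo $\Pi_\kappa$, for some real $c$ with $\|c\|_{L^2(\mu)}\le C\|F\|_*$;*

2) *the remainder $e=z-u$ satisfies*
$$\int\|e\|^2_{L^2(Q)}\,d\mu\le C,\qquad\int\|e\|^2_{C^\alpha(Q)}\,d\mu\le CM^{n+1}.$$

The polynomial part $u$ may be very large. What matters is that $C$ depends neither on the activation nor on $\kappa$.

**Proof** It suffices to have $\int\operatorname{dist}_{C(Q)}(z,\Pi_\kappa)^2d\mu<\infty$, because we may subtract the $L^2(Q)$ projection of $z$ onto $\Pi_\kappa$ from both $z$ and $u$. We treat the two cases of Lemma 2.3.

*Case (A).* Split $F$ into blocks $F_L$, $L=1,2,4,\dots,M$, where $F_L$ contains the terms with $L/2<\|\xi\|\le L$. We construct a measure $\mu_L$ for each block and take the disjoint union.

*Step 1: choice of scale.* Let $\Psi$ be a real even Schwartz function on $\mathbb R$ such that $\hat\Psi$ is supported in $1/2\le|\eta|\le2$ and $\sum_{i\in\mathbb Z}\hat\Psi(2^i\eta)=1$ for $\eta\neq0$. Put
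$$\tau_h(\theta)=\int\Psi(t)\tau(\theta+ht)\,dt.$$
Summing (1), applied to $\tau$, gives
$$|(\tau-p_{\theta,h})(\theta+ht)|\le C_\kappa w(h)(1+|t|)^{\kappa+1}.$$
Hence $\tau(t)=O(|t|^{\kappa+1})$ at infinity, and $|\tau_h|\le C_\kappa w(h)$. Since $\tau$ is not a polynomial, the number
$$\sup_{\theta\in\mathbb R,\,h>0}\ \|\tau_h(\theta+h\,\cdot)\|_{L^2[-L,L]}\big/w(h)$$
is positive and finite.

Choose $(\theta_0,h_0)$ at which at least half of this supremum is attained, and replace $\tau$ by a suitable multiple of $\tau(\theta_0+h_0\,\cdot)$. As $w$ is submultiplicative, the new function satisfies
$$\|\tau_1\|_{L^2[-L,L]}=1,\qquad\|\tau_h(\theta+h\,\cdot)\|_{L^2[-L,L]}\le2w(h)\quad\text{for all }\theta,h. \tag{3}$$
The function $\tau_h(\theta+h\,\cdot)$ has spectrum in $[-2,2]$, so it equals its convolution with a fixed Schwartz function. By (3) and Bernstein's inequality,
$$\|\tau_h^{(l)}\|_\infty\le C(2/h)^lw(h),\qquad l\ge0. \tag{4}$$

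For $\omega\in S^{n-1}$, $|\lambda|\le4L$ and $\theta\in\mathbb R$, define
$$z=\tau(\lambda\omega\cdot x+\theta),\qquad d\mu_L=\frac{d\omega\,d\lambda\,d\theta}{L(1+\theta^2/L^2)}.$$
The total mass is at most $CL$, and $\operatorname{dist}_{C(Q)}(z,\Pi_\kappa)$ is bounded.

*Step 2: representation.* The spectrum of $F_L$ lies in $L/4\le\|\xi\|\le2L$. In polar coordinates,
$$F_L(x)=\int_{S^{n-1}}\varphi_\omega(\omega\cdot x)\,d\omega,\qquad\hat\varphi_\omega(\rho)=\tfrac12(2\pi)^{1-n}|\rho|^{n-1}\hat F_L(\rho\omega).$$
The translates of $\hat\chi$ by $\Lambda$ have disjoint supports. Writing $A_L=\sum_{L/2<\|\xi\|\le L}|a_\xi|^2$, we obtain
$$\int\big(\|\hat\varphi_\omega\|_2^2+\|\hat\varphi_\omega'\|_2^2\big)\,d\omega\le CL^{n-1}A_L. \tag{5}$$

Let $v_0=\Psi*(1_{[-L,L]}\tau_1)$, and define a real Schwartz function $v$ by $\hat v=|\eta|\hat v_0/(2\pi)$. By (3), $\|\hat v\|_2\le C$ and $\|\hat v'\|_2\le CL$. Put
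$$c_0(\omega,\lambda,\theta)=\int\varphi_\omega(t)v(\lambda t+\theta)\,dt.$$
Its Fourier transform in $\theta$ is $\hat\varphi_\omega(-\lambda\eta)\hat v(\eta)$. Thus $c_0=0$ for $|\lambda|>4L$, and Plancherel's theorem and (5) give
$$\iiint c_0^2\,(1+\theta^2/L^2)\,d\omega\,d\lambda\,d\theta\le CL^{n-1}A_L. \tag{6}$$

Taking Fourier transforms in $\theta$ also shows that $\int c_0(\omega,\lambda,\theta-\lambda t)\,d\lambda=\varphi_\omega(t)v_0(\theta)$. Since $\int v_0\tau=\int_{-L}^L\tau_1^2=1$, it follows that
$$\iint c_0(\omega,\lambda,\theta)\tau(\lambda t+\theta)\,d\theta\,d\lambda=\varphi_\omega(t).$$
These integrals converge absolutely, because $c_0$ decays rapidly in $\theta$. With $c=L(1+\theta^2/L^2)c_0$ we have $F_L=\int cz\,d\mu_L$, and (6) gives $\int c^2d\mu_L\le CL^nA_L$. Summing over $L$ proves 1).

*Step 3: the remainder.* Let $h_*=L/M$. Write $\tau=\tau^\flat+\tau^\sharp$, where $\tau^\sharp$ is the sum of the $\tau_h$ over dyadic $h\le h_*$.

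For dyadic $h\le1$, an interval of length $2L$ is a union of $1/h$ intervals of length $2Lh$. By (3), the $L^2$ norm of $\tau_h$ on it is at most $2h^\alpha$. So the $L^2$ norm of $\tau^\sharp$ on any such interval is at most $Ch_*^\alpha$. By (4), $\|\tau^\sharp\|_{C^\alpha(\mathbb R)}\le C$. Hence $e^\sharp=\tau^\sharp(\lambda\omega\cdot x+\theta)$ satisfies
$$\int\|e^\sharp\|^2_{L^2(Q)}\,d\mu_L\le C(L/M)^{2\alpha},\qquad\int\|e^\sharp\|_{C^\alpha(Q)}^2\,d\mu_L\le CL^{1+2\alpha}. \tag{7}$$

Since $D+1\ge\kappa+2$ and $\tau(t)=O(|t|^{\kappa+1})$, the derivative $(\tau^\flat)^{(D+1)}$ is the sum of the $\tau_h^{(D+1)}$ over dyadic $h>h_*$. For these $h$ we have $w(h)\le(h/h_*)^{\kappa+1}$. So (4) gives
$$\|(\tau^\flat)^{(D+1)}\|_\infty\le C(2/h_*)^{D+1}.$$
Let $u$ be the Taylor polynomial of degree $D$ of $\tau^\flat(\lambda\omega\cdot x+\theta)$ at $x=0$. The Taylor remainder has $C^1(Q)$ norm at most $C(8\sqrt nM)^{D+1}/D!$, which is at most $C2^{-D}$ when $C_0$ is large. Adding this to (7) and summing over $L$ proves 2).

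*Case (B).* Let $\mu$ be Lebesgue measure on $\mathbb R^n$, and put $z_b(x)=(2M)^{2s-n/2}\Gamma_s(x-b)$. Since $\kappa+1\ge2s$, we have $\operatorname{dist}_{C(Q)}(z_b,\Pi_\kappa)=O(\|b\|^{-n})$ at infinity, so this distance is square integrable.

We have $F=\int c(b)z_b\,db$ with $c=(2M)^{n/2-2s}(-\Delta)^sF$. Moreover,
$$\|c\|_2^2\le C(2M)^{n-4s}\sum(2\|\xi\|)^{4s}|a_\xi|^2\le C\|F\|_*^2.$$
This proves 1).

Put $r_\xi(x)=e^{i\xi\cdot x}$ for $\|\xi\|>2M$, and $r_\xi(x)=\sum_{l>D}(i\xi\cdot x)^l/l!$ for $\|\xi\|\le2M$. Define
$$e_b(x)=(2\pi)^{-n}(2M)^{2s-n/2}\int r_\xi(x)e^{-i\xi\cdot b}\|\xi\|^{-2s}\,d\xi .$$
The integral converges absolutely because $n<2s\le D$. The functions $z_b$ and $e_b$ have the same distributional derivatives of order $D+1$, so $u_b=z_b-e_b\in\Pi_D$.

For $H=L^2(Q)$ or $H=H^{(n+1)/2}(Q)$, Plancherel's theorem in $b$ gives
$$\int\|e_b\|_H^2\,db=(2\pi)^{-n}(2M)^{4s-n}\int\|r_\xi\|_H^2\|\xi\|^{-4s}\,d\xi .$$
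If $\|\xi\|\le2M$ and $C_0$ is large, then $\|r_\xi\|_{C^{n+1}(Q)}\le C(\|\xi\|/2M)^{D+1}$. This region contributes at most $C$. Since $4s\ge2n+2$, the region $\|\xi\|>2M$ contributes at most $C$ for the first space and at most $CM^{n+1}$ for the second. The embedding $H^{(n+1)/2}(Q)\subset C^\alpha(Q)$ now proves 2). □

The last lemma selects one vector from each of many different measures.

**Lemma 2.5** *Let $H$ be a real separable Hilbert space, $U\subset H$ a subspace of dimension at most $m$, and $B\ge0$ an operator of finite rank. For $i=1,\dots,N$, let $z_i\in L^2(Z_i,\mu_i;H)$ satisfy*
$$\int\operatorname{dist}(z_i,U)^2d\mu_i\le1,\qquad\int\langle\psi,z_i\rangle^2d\mu_i\ge\langle B\psi,\psi\rangle\quad(\psi\in H).$$
*Suppose that $N\ge2m+6q$, where $m$ and $q$ are positive integers. Then there are points $\zeta_i\in Z_i$ such that*
$$\langle B\psi,\psi\rangle\le\frac{36}{q}\|\psi\|^2\qquad\text{whenever }\psi\perp z_1(\zeta_1),\dots,z_N(\zeta_N).$$

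**Proof** *Step 1: removing the large directions.* We first claim that among $\ell\ge2m$ vectors $x_j=u_j+e_j$, with $u_j\in U$ and $\|e_j\|\le1$, one is within distance $2$ of the span of the others.

Let $d_j$ denote these distances. Let $(\pi_{ij})$ be the orthogonal projection of $\mathbb R^\ell$ onto $\{a:\sum a_iu_i=0\}$. Its trace is at least $\ell/2$, so $\sum_j\pi_{jj}^2\ge\ell/4$. On the other hand,
$$\sum_j\pi_{jj}^2d_j^2\le\sum_j\Big\|\sum_i\pi_{ij}x_i\Big\|^2=\sum_j\Big\|\sum_i\pi_{ij}e_i\Big\|^2\le\ell.$$
This proves the claim.

Put $\sigma_i^2=\operatorname{dist}(z_i,U)^2+\eta\|z_i\|^2$, with $\eta>0$ so small that $\int\sigma_i^2d\mu_i\le2$ for all $i$. The normalized vectors $z_i(\zeta)/\sigma_i(\zeta)$, for $\sigma_i(\zeta)\ne0$, form a bounded set and lie within distance $1$ of $U$.

To a family of $\ell$ normalized vectors with distinct indices, assign its Gram determinant multiplied by $9^{-\ell}$. The empty family has value $1$. Choose a family whose value exceeds half of the supremum, and let $X_0$ be its span.

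Deleting a member multiplies the value by $9/d_j^2$. Hence every $d_j^2>9/2$, and the claim gives $\ell<2m$. Adding a normalized vector $x$ with an unused index multiplies the value by $\operatorname{dist}(x,X_0)^2/9$, so $\operatorname{dist}(x,X_0)^2\le18$. Therefore
$$\int\operatorname{dist}(z_i,X_0)^2d\mu_i\le36\qquad\text{for every unused }i. \tag{8}$$

*Step 2: a barrier argument.* Divide $B$ and all the $\mu_i$ by $36$. We select further vectors one at a time. At each stage we work in the orthogonal complement of the vectors already selected, and $B$ denotes the compression to this complement. For an unused index $i$, the projection $y$ of $z_i$ onto the complement satisfies
$$\int\|y\|^2d\mu_i\le1,\qquad\int y\otimes y\,d\mu_i\ge B. \tag{9}$$
For $t\ge0$ with $t\|B\|<1$, put
$$R=(I-tB)^{-1},\qquad\Phi(t)=\operatorname{tr}(BR),\qquad S(t)=\operatorname{tr}(B^2R^2).$$

Suppose that $t>0$ and $B\ne0$. We claim that any unused index supplies a vector that lowers $\Phi(t)$ by at least $S/(1+tS)$. Compressing $B$ to $y^\perp$ replaces $R$ by
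$$R-\frac{Ry\otimes Ry}{\langle Ry,y\rangle}+\frac{y\otimes y}{\|y\|^2}.$$
Since $t\Phi=\operatorname{tr}(R-I)$ and $R^2-R=tBR^2$, the decrease of $\Phi$ is $\langle BR^2y,y\rangle/\langle Ry,y\rangle$. By (9), the integral $Y$ of the numerator is at least $S$. As $R\le I+tBR^2$, the integral of the denominator is at most $1+tY$. So some $y\neq0$ gives a decrease of at least $Y/(1+tY)\ge S/(1+tS)$, as claimed.

Start at $t=0$, where $\Phi=\operatorname{tr}B\le1$ by (9). While $t<q$ and $B\ne0$, perform one of the following two steps. Both preserve $\Phi\le1$.

* If $tS(t)\ge1$, keep $t$ and select a vector as in the claim. Then $\Phi$ falls by at least $1/(2t)\ge1/(2q)$.
* If $tS(t)<1$, pass to $t'=t+1/4$. Each eigenvalue $\beta$ of $B$ satisfies $\beta\le1-t\beta$, because $\Phi\le1$. So $1-t'\beta\ge\frac34(1-t\beta)>0$. Since $S(t)\le1$, we get $t'S(t')\le\frac{16}9\cdot\frac54<3$. The change of $t$ raises $\Phi$ by at most $S(t')/4$. Now select a vector as in the claim, at $t'$. This lowers $\Phi$ by at least $S(t')/4$.

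There are at most $2q$ steps of the first kind and $4q$ of the second, so enough indices are available. At the end $\|B\|\le1/q$. Choose the remaining $\zeta_i$ arbitrarily and restore the factor $36$. □

## 3. Main results and proofs

Radial and ridge activations may be mixed in Theorems 3.1 and 3.2. The symbol $\nu_i$ always denotes one neuron with activation $g_i$.

**Theorem 3.1** *Suppose that $g_1,\dots,g_N$ are $\alpha$-admissible. Then there are neurons $\nu_1,\dots,\nu_N$, independent of $f$ and $r$, and continuous linear functionals $c_i$ on $L^2(Q)$, such that*
$$\Big\|f-\sum_{i=1}^Nc_i(f)\nu_i\Big\|_{L^2(Q)}\le C(n,\alpha)\,N^{-r/n}\|f\|_{H^r(\mathbb R^n)}$$
*for all $0<r\le n/2$ and all $f\in H^r(\mathbb R^n)$.*

The exponent cannot be improved for any choice of activations, because $N^{-r/n}$ is the order of the Kolmogorov $N$-width of the unit ball of $H^r$ in $L^2(Q)$; see [22].

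**Proof** We may assume that $N$ exceeds a constant depending on $n$. Let $M$ be the largest power of $2$ for which $D=C_0M$ and $m=\dim\Pi_D$ satisfy $6m\le N$. Then $M^n$ is comparable to $N$.

Number the activations so that their orders satisfy $\kappa_1\ge\kappa_2\ge\cdots$, and put $k=\min(\kappa_m,D)$. We first build a basis $z_1,z_2,\dots$ of $\Pi_k$ from the first $m$ activations. Suppose that the span of $z_1,\dots,z_{i-1}$ contains $\Pi_{j-1}$ and is a proper subspace of $\Pi_j$, where $j\le k$. Since $\kappa_i\ge j$, we can choose $z_i\in\mathcal D^{(i)}_{j-1}\cap\Pi_j$ outside this span. This produces a basis that satisfies the hypothesis of Lemma 2.2.

We next extend this basis, still subject to Lemma 2.2, so that its span $X$ satisfies
$$\operatorname{dist}_{L^2(Q)}(f,X)\le CM^{-r}\|f\|_{H^r}. \tag{10}$$
If $k=D$, this already holds by Lemma 2.1.

Otherwise $\kappa_i\le k<D$ for all $i>m$. Lemma 2.4 applies to each of these activations, and the functions it provides lie in the closure of $\mathcal D^{(i)}+\Pi_k$. Project them onto $H=L^2(Q)\ominus\Pi_k$, and put $U=\Pi_D\ominus\Pi_k$. Then
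$$\int\operatorname{dist}(z_i,U)^2d\mu_i\le C,\qquad\sup_{F\in\mathcal T_M,\ \|F\|_*\le1}\langle\psi,F\rangle^2\le C\int\langle\psi,z_i\rangle^2d\mu_i\quad(\psi\in H).$$

The supremum is a quadratic form in $\psi$ of finite rank, and it does not depend on $i$. After rescaling by constants, Lemma 2.5 applies to these $N-m$ activations with $q=\lfloor N/12\rfloor$. Let $X$ be spanned by $\Pi_k$ and the selected functions. By duality,
$$\operatorname{dist}_{L^2(Q)}(F,X)\le CN^{-1/2}\|F\|_*,\qquad F\in\mathcal T_M. \tag{11}$$

Fix a smooth function $\chi_0$ that is supported in $(-2,2)^n$ and equals $1$ on $Q$. Expand
$$\chi_0f/\chi=\sum_{\xi\in\Lambda}a_\xi e^{i\xi\cdot x}\qquad\text{on }[-2,2]^n. \tag{12}$$
Then $\sum\|\xi\|^{2r}|a_\xi|^2\le C\|f\|_{H^r}^2$. Let $F$ be $\chi$ times the partial sum over $\|\xi\|\le M$. We have
$$\|f-F\|_{L^2(Q)}\le CM^{-r}\|f\|_{H^r},\qquad\|F\|_*\le CM^{n/2-r}\|f\|_{H^r}.$$
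Together with (11), this proves (10).

Since $X$ has finite dimension, Lemma 2.2 gives neurons whose span is within $1/N$ of every unit vector of $X$ in $L^2(Q)$. The orthogonal projection onto this span satisfies the asserted estimate and provides the functionals $c_i$. □

**Theorem 3.2** *Suppose that $g_1,g_2,\dots$ are $\alpha$-admissible.*

1) *For every $N$ and every $f\in\mathrm{Lip}(\mathbb R^n)$, there are neurons $\nu_i$ and numbers $c_i$ such that*
$$\Big\|f-\sum_{i=1}^Nc_i\nu_i\Big\|_{C(Q)}\le C(n,\alpha)\,N^{-1/(4n+2)}\|f\|_{\rm Lip}.$$

2) *Let $K\subset\mathbb R^n$ be compact, and let $V$ be compact in $C(K)$ or in $L^p(K)$, $1\le p<\infty$. For every $\varepsilon>0$ there is an $N$, depending on the activations only through $\alpha$, with the following property. There are neurons $\nu_i$ independent of $f$, and continuous functionals $c_i$ on $V$, such that $\|f-\sum_{i=1}^Nc_i(f)\nu_i\|<\varepsilon$ for all $f\in V$.*

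3) *There is one sequence of neurons $\nu_1,\nu_2,\dots$ whose span is dense in $C(K)$, and hence in $L^p(K)$ for $1\le p<\infty$, for every compact $K\subset\mathbb R^n$.*

**Proof** 1) Assume that $\|f\|_{\rm Lip}=1$ and that $N$ is large. Let $M$ be a power of $2$ comparable to $N^{1/(4n+2)}$. Put $D=C_0M$ and $m=\dim\Pi_D$, so that $4m\le N$.

Build $\Pi_k$ from the first $m$ activations as in the preceding proof. If $k=D$, Lemmas 2.1 and 2.2 finish the argument. Otherwise Lemma 2.4 gives $\mu_i$ and $z_i=u_i+e_i$ for each $i>m$.

The series (12) defines a periodic Lipschitz function on $\mathbb R^n$. Convolve it with $M^nG(M\,\cdot)$, where $G$ is a fixed real Schwartz function with integral $1$ and spectrum in the unit ball, and multiply by $\chi$. Since $\sum\|\xi\|^2|a_\xi|^2\le C$, we obtain $F\in\mathcal T_M$ with
$$\|f-F\|_{C(Q)}\le CM^{-1},\qquad\|F\|_*\le CM^{(n-1)/2}. \tag{13}$$

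Put $\sigma_i=\|e_i\|_{C^\alpha}+\eta\|z_i\|_{C(Q)}$, with $\eta>0$ so small that $\int\sigma_i^2d\mu_i\le CM^{n+1}$. We may discard the points where $\sigma_i=0$. The polynomials $u_i(\zeta)/\sigma_i(\zeta)$ form a bounded subset of $\Pi_D$.

Consider linearly independent families of these polynomials with distinct indices and with the largest possible number $\ell\le m$ of members. Choose one whose $\ell$-dimensional volume is at least half of the supremum. Let $X_0$ be spanned by $\Pi_k$ and the corresponding $\ell$ functions $z_i(\zeta)$.

For an unused index $i$, the maximality of $\ell$ shows that $u_i/\sigma_i$ is a linear combination of the chosen family. Exchanging it for one member shows that each coefficient has modulus at most $2$. Subtract the corresponding combination of the selected functions from $z_i$. The polynomial parts cancel, and we obtain a measurable $y_i$ with
$$z_i-y_i\in X_0,\qquad\|y_i\|_{C^\alpha}\le(1+2m)\sigma_i .$$

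By Lemma 2.4 and (13), $F=\int\gamma_iy_i\,d\mu_i$ modulo $X_0$, for a real function $\gamma_i$ with
$$I_i:=\int|\gamma_i|\sigma_i\,d\mu_i\le C\|F\|_*M^{(n+1)/2}\le CM^n .$$
If some $I_i=0$, then $F\in X_0$ and we are done. Otherwise draw points $\zeta_i$ independently from the probability measures $|\gamma_i|\sigma_i\,d\mu_i/I_i$, and put
$$Y_i=I_i\operatorname{sgn}\gamma_i(\zeta_i)\,\frac{y_i(\zeta_i)}{\sigma_i(\zeta_i)}.$$
Then $F-\mathbb EY_i\in X_0$ and $\|Y_i\|_{C^\alpha}\le CM^{2n}$.

There are at least $N/2$ unused indices. By Lemma 2.1, for some outcome the average of the $Y_i-\mathbb EY_i$ has uniform norm at most $CM^{2n}N^{-1/2}\le CM^{-1}$. So $F$ is within $CM^{-1}$ of $X_0+\operatorname{span}\{z_i(\zeta_i)\}$. Now (13) and Lemma 2.2 prove 1).

2) A dilation of $\mathbb R^n$ takes neurons to neurons, so we may assume $K\subset Q$. Cover $V$ by finitely many open balls of radius $\varepsilon/2$ whose centres $f_j$ are Lipschitz. Let $\beta_j$ be a continuous partition of unity on $V$ subordinate to this cover.

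By 1), each $f_j$ is within $\varepsilon/2$ of a network $\mathcal N_j$ built from its own block of activations. The length of the block depends on the activations only through $\alpha$. The network $\sum_j\beta_j(f)\mathcal N_j$ has the required properties.

3) For each monomial and each $j\in\mathbb N$, use a new finite block of activations to approximate that monomial within $1/j$ on $[-j,j]^n$. The Weierstrass theorem completes the proof. □

For system identification we use the sensors of [4], namely the averages
$$u_h(x)=\frac1{|B(x,h)|}\int_{B(x,h)\cap K_1}u(t)\,dt .$$

**Theorem 3.3** *Suppose that $K_1\subset\mathbb R^{d_1}$, $K_2\subset\mathbb R^{d_2}$ and $V\subset L^{p_1}(K_1)$ are compact, and that $T:V\to L^{p_2}(K_2)$ is continuous, where $1\le p_1,p_2<\infty$. For every $\varepsilon>0$ and $0<\alpha\le1$, there are integers $I$ and $N$ and a sensor map $Su=(u_h(x_1),\dots,u_h(x_\ell))$ with the following property.*

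*For **any** $\alpha$-admissible radial activations $g_{ij}$ and $\tilde g_{ij}$ $(1\le i\le I,\ 1\le j\le N)$, the weights can be chosen so that*
$$\Big\|T(u)(y)-\sum_{i=1}^I\Big(\sum_{j=1}^Nc_{ij}\,g_{ij}(\lambda_{ij}\|Su-\theta_{ij}\|)\Big)\Big(\sum_{j=1}^N\tilde c_{ij}\,\tilde g_{ij}(\eta_{ij}\|y-b_{ij}\|)\Big)\Big\|_{L^{p_2}(K_2)}<\varepsilon$$
*for all $u\in V$.*

**Proof** As $h\to0$, we have $u_h\to u$ in $L^{p_1}(K_1)$ uniformly on $V$. For fixed $h$, the set $\{u_h:u\in V\}$ is compact in $C(K_1)$; see [4, Lemmas 2.1 and 2.2]. The operator $T$ is uniformly continuous. We can therefore choose $h$, a sufficiently fine net $x_1,\dots,x_\ell$ in $K_1$, and $\delta>0$ such that
$$u,u'\in V,\quad\|Su-Su'\|<\delta\quad\Longrightarrow\quad\|T(u)-T(u')\|_{L^{p_2}}<\varepsilon/4 .$$

Cover $S(V)$ by open balls of radius $\delta$ with centres $Su^{(1)},\dots,Su^{(I)}$, where $u^{(i)}\in V$. Take a subordinate continuous partition of unity $\beta_i$ on $S(V)$. Choose $f_i\in C(K_2)$ with $\|T(u^{(i)})-f_i\|_{L^{p_2}}<\varepsilon/4$. Then
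$$\Big\|T(u)-\sum_{i=1}^I\beta_i(Su)f_i\Big\|_{L^{p_2}}<\frac\varepsilon2,\qquad u\in V .$$

None of these choices involves the activations. By Theorem 3.2, the finitely many functions $\beta_i$ and $f_i$ can be approximated uniformly, to any fixed accuracy, by networks whose size depends on the activations only through $\alpha$. A sufficiently high accuracy gives the theorem. □

Finally, we show that the common exponent cannot be omitted.

**Theorem 3.4** *For each $n\ge1$ there are bounded, nonconstant, locally Hölder continuous functions $g_1,g_2,\dots$ on $[0,\infty)$ such that $f(x)=\cos\pi x_1$ satisfies*
$$\Big\|f-\sum_{i=1}^Nc_ig_i(\lambda_i\|x-b_i\|)\Big\|_{L^2(Q)}\ge\frac12\|f\|_{L^2(Q)}$$
*for every $N$ and all weights. Each $g_i$ is nevertheless universal when it may be used repeatedly.*

**Proof** Normalize Lebesgue measure on $Q$ to have mass $1$. For a small $\varepsilon>0$, put $\varepsilon_i=2^{-i}\varepsilon$ and $\rho_i=(1-\varepsilon_i^2)^{1/2}$. Choose positive integers $L_i$ with $\rho_i^{L_i}\le1/2$. Define
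$$q_1=8,\qquad q_{i+1}=4q_i^{L_i},\qquad g_i(t)=\sum_{j\ge0}\rho_i^j\cos(q_i^jt^2).$$
The function $g_i$ is bounded and nonconstant, and it is locally Hölder with exponent $\log(1/\rho_i)/\log q_i$. By Theorem 3.2 it is universal when used repeatedly.

For $P(x)=a_0+\sum_l(a_lx_l^2+a_l'x_l)$, let $[P]$ be the largest modulus of a nonconstant coefficient. Van der Corput's lemma [23] gives
$$\Big|\int_Qe^{iP}\Big|\le C(1+[P])^{-1/2}.$$
Hence $\|\cos P\|^2=\frac12+O([P]^{-1/2})$, and
$$|\langle\cos P,\cos P'\rangle|\le C[P]^{-1/2}\qquad\text{if }[P]\ge2[P']. \tag{14}$$

Fix the weights, and consider the $i$-th neuron with $P=\lambda_i^2\|x-b_i\|^2$. Let $j_0\ge0$ be the least integer with $q_i^{j_0}[P]\ge1$, and put $P_i=q_i^{j_0}P$. For $j<j_0$, the oscillation of $\cos(q_i^jP)$ on $Q$ is at most $Cq_i^{j-j_0+1}$. So the terms with $j\le j_0$ have total oscillation at most $C\rho_i^{j_0}$. After multiplication by $\varepsilon_i\rho_i^{-j_0}$, the neuron therefore takes the form
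$$\text{constant}+\varepsilon_ir_i+v_i,\qquad|r_i|\le C,\qquad v_i=\varepsilon_i\sum_{l\ge1}\rho_i^l\cos(q_i^lP_i).$$

Write $A_{il}=q_i^l[P_i]\ge8^l$. In $\langle v_i,v_{i'}\rangle$, call a pair $(l,l')$ resonant if $1/2<A_{il}/A_{i'l'}<2$. By (14), the nonresonant pairs contribute at most
$$C\varepsilon_i\varepsilon_{i'}\sum_{l,l'}(A_{il}A_{i'l'})^{-1/4}\le C\varepsilon_i\varepsilon_{i'}.$$

For $i=i'$ only the diagonal pairs are resonant, and they contribute $\frac12+O(\varepsilon_i^2)$. For $i<i'$, each $l$ and each $l'$ occurs in at most one resonant pair. Two resonant pairs with first entries $l<\tilde l$ satisfy $q_i^{\tilde l-l}>q_{i'}/4\ge q_i^{L_i}$. So the sum of $\rho_i^l$ over the resonant pairs is at most $2$. Using (14) once more for the functions $1$ and $f$, we conclude that
$$\langle v_i,v_{i'}\rangle=\tfrac12\delta_{ii'}+O(\varepsilon_i\varepsilon_{i'}),\qquad|\langle v_i,1\rangle|+|\langle v_i,f\rangle|\le C\varepsilon_i .$$

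Every network can be written as $F=\text{constant}+\sum a_i(\varepsilon_ir_i+v_i)$. Since $f$ has mean zero, the last estimates give
$$\|F\|\ge\Big\|F-\int_QF\Big\|\ge(2^{-1/2}-C\varepsilon)\|a\|_{\ell^2},\qquad|\langle F,f\rangle|\le C\varepsilon\|a\|_{\ell^2}.$$
For small $\varepsilon$ we obtain $|\langle F,f\rangle|\le\frac12\|F\|\,\|f\|$. This implies $\|f-F\|\ge\frac12\|f\|$. □
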